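\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Py}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\J}{\mathcal J}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Ev}{\mathcal E}
\newcommand{\Zm}{\underline Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Second-Order Asymptotics of Fixed-Horizon Active Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent performs $N$ adaptively chosen experiments and then declares a hypothesis or abstains. A given hypothesis must be declared with probability at least $1-\epsilon$ when it is true. Kartik, Nayyar and Mitra showed that the least probability $\phi_N^*$ of declaring it wrongly satisfies $-\log\phi_N^*=ND^*+o(N)$ when $\epsilon$ vanishes subexponentially. Here the second-order term is determined for every finite model with common supports. Throughout their range of $\epsilon$, it equals $-\sqrt{2V^*N\log(1/\epsilon)}$, where $V^*$ is a single-letter max-min of log-likelihood variances over the optimal strategies of the game that defines $D^*$. The bounds are non-asymptotic, and one deterministic experiment selection strategy attains this term without knowing $N$ or $\epsilon$. A second single-letter formula is obtained for $\epsilon\to1$. For fixed $\epsilon$, the coefficient of $\sqrt N$ is shown to be the value of a Brownian allocation problem. The symmetric problem is also solved to second order for fixed and subexponentially vanishing $\epsilon$. Examples show that the strategies known to be first-order optimal can have an arbitrarily large multiple of the optimal second-order loss.
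\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that a system can be probed in several ways, that only $N$ probes are available, and that we must then decide whether to certify that the system is in a given state. A false certificate is costly. Withholding a deserved certificate is acceptable if it happens with probability at most $\epsilon$. Kartik, Nayyar and Mitra \cite{knm} formulated this active hypothesis testing problem. Their main theorem states that the least probability $\phi_N^*$ of a false certificate obeys
\begin{equation}\label{first}
-\log\phi_N^*=ND^*+o(N)
\quad\text{if }\epsilon=\epsilon_N\to0\text{ and }\log(1/\epsilon_N)=o(N).
\end{equation}
Here $D^*$ is the value of Chernoff's game \cite{chernoff}, in which one player mixes experiments, the other mixes alternate hypotheses, and the payoff is a Kullback-Leibler divergence.

Formula \eqref{first} does not show the price of a smaller $\epsilon$. Nor does it separate open-loop from adaptive strategies, although the simulations in \cite{knm} show a large gap between them. Both effects appear in the next term, which is the subject of this paper. The difficulty is that either player may have many optimal strategies. The agent can then use feedback to move evidence from one alternative to another, and also to change the covariance of the evidence, at no first-order cost. We make no uniqueness or symmetry assumption.

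Our contributions are the following.
\begin{enumerate}
\item We identify a single-letter dispersion $V^*$ such that, under the conditions in \eqref{first},
\[
-\log\phi_N^*=ND^*-\big(\sqrt{2V^*}+o(1)\big)\sqrt{N\log(1/\epsilon_N)}.
\]
This follows from matching bounds that hold for all $N$ and all $\epsilon\le1/2$. We prove analogous bounds for $\epsilon\ge1/2$.
\item We construct a deterministic experiment selection strategy that attains $V^*$ and depends on neither $N$ nor $\epsilon$.
\item For every fixed $\epsilon\in(0,1)$, we find the coefficient of $\sqrt N$, with a polynomially smaller remainder.
\item We obtain the second-order term of the symmetric problem of \cite{knm}.
\end{enumerate}

Section \ref{sec:problems} contains the model and the main results. Sections \ref{sec:p1} and \ref{sec:p2} analyze the asymmetric and the symmetric problem. Section \ref{sec:examples} gives two examples and Section \ref{sec:conc} concludes. The technical lemmas are proved in the appendices.

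\subsection{Related Work}

\subsubsection{Fixed-horizon Testing}
With one experiment and two hypotheses, the second-order term at fixed $\epsilon$ is due to Strassen \cite{strassen}; see \cite{sason} for moderate deviations. Passive tests against several alternatives are studied to second order in \cite{huangmoulin,hannomura}. Error exponents with adaptively chosen experiments are studied in \cite{hayashi,nav,knm}.

The closest earlier result is \cite{knm2}. It gives second-order bounds for homogeneous anomaly detection, where the relevant weighted log-likelihood ratio is an i.i.d.\ sum whose law does not depend on the strategy. For that model its logarithmic remainder at fixed $\epsilon$ is finer than ours. We know of no earlier second-order result for general active models with a fixed horizon.

\subsubsection{Sequential Testing}
Corrections to Chernoff's expected sample size were found by Keener \cite{keener} and by Lalley and Lorden \cite{lalley}. Peng and Cheng \cite{pengcheng} give the square-root coefficient when the optimal allocation is unique. They also show that the joint law of the log-likelihood ratios can change the order of the correction. These works concern a mean stopping time, whereas our problem concerns the tail of the evidence at a fixed time. The final correction phase in Appendix \ref{app:compare} follows their idea of covering a realized deficit by a plan based on mean rates.

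\subsubsection{Communication with Feedback}
Two uses of feedback in coding have counterparts here. Trillingsgaard \emph{et al.} \cite{tydp} balance the information densities of two receivers. Wagner, Shende and Altu\u{g} \cite{wsa} switch between inputs of low and high variance and analyze the result through a controlled diffusion. In our problem the two effects occur together.

\subsubsection{Online Learning and Limit Theorems}
Playing against a no-regret learner to solve Chernoff's game is an idea of Degenne, Koolen and M\'enard \cite{dkm}. We use the exponential weights learner \cite{cbl} and remove randomization by Blackwell's argument \cite{blackwell}. Lemma \ref{lem:game} is a quantitative relative of Mills' formula for the derivative of a game value \cite{mills}. Lemma \ref{lem:clt} is a version of Peng's central limit theorem \cite{peng}, proved by Krylov's mollification method \cite{krylov}; see also \cite{huangliang}. Lemma \ref{lem:boost} runs Marton's coupling \cite{marton} online, in the spirit of \cite{emm}.

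\subsection{Notation}
The simplex over a finite set $\U$ is $\Delta\U$, and we identify $u\in\U$ with the point mass $e_u$. The $\ell_1$ distance from a point to a set is $d(\cdot,\cdot)$. Inequalities between vectors are coordinatewise, and $\Phi$ is the standard normal distribution function. The letter $C$ denotes a finite constant that may change from line to line. It depends only on the model and on parameters that have been declared fixed.

\section{Minimum Misclassification Error to Second Order}\label{sec:problems}

\subsection{System Model}
We use the model of \cite{knm}. The true hypothesis $X$ lies in $\X=\{0,\dots,M-1\}$, $M\ge2$, and has a prior $\rho_1$ with full support. The sets $\U$ of experiments and $\mathcal Y$ of observations are finite. At time $n$, an \emph{experiment selection strategy} $g$ draws $U_n$ from a distribution determined by $I_n=(U_{1:n-1},Y_{1:n-1})$. Given $X=i$, $U_n=u$ and the past, $Y_n$ has law $p_i^u$. After $N$ steps, an \emph{inference strategy} $f$, possibly randomized, maps $I_{N+1}$ to $\hat X_N\in\X\cup\{\aleph\}$, where $\aleph$ means abstention. We write $\Py_i$ and $\E_i$ for probability and expectation given $X=i$. Put
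\begin{gather*}
\psi_N(i)=\Py[\hat X_N=i\mid X=i],\qquad
\phi_N(i)=\Py[\hat X_N=i\mid X\ne i],\\
\gamma_N=\sum_{i}(1-\rho_1(i))\phi_N(i).
\end{gather*}

\subsection{Problem Formulation and Preliminaries}
For $0<\epsilon<1$, the asymmetric and symmetric problems are
\begin{align}
\phi_N^*(i,\epsilon)&=\inf_{f,g}\{\phi_N(i):\psi_N(i)\ge1-\epsilon\},\tag{P1}\label{P1}\\
\gamma_N^*(\epsilon)&=\inf_{f,g}\{\gamma_N:\psi_N(i)\ge1-\epsilon\text{ for all }i\}.\tag{P2}\label{P2}
\end{align}

\begin{assumption}\label{as:support}
For each $u$, the laws $p_i^u$, $i\in\X$, have the same support.
\end{assumption}

\begin{assumption}\label{as:ident}
For all $i\ne j$, some experiment $u$ has $p_i^u\ne p_j^u$.
\end{assumption}

Assumption \ref{as:support} is in force throughout, as in \cite{knm}. Assumption \ref{as:ident} is used only for \eqref{P2}, where \cite{knm} asks every experiment to separate every pair.

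Fix a hypothesis $i$, which we usually omit from the notation, and let $\J=\X\setminus\{i\}$. Let $\lambda(u,y)\in\R^\J$ have entries $\log(p_i^u(y)/p_j^u(y))$, and let $B>0$ bound their absolute values. Denote by $D_u$ and $\Sigma_u$ the mean and covariance matrix of $\lambda(u,Y)$ for $Y\sim p_i^u$. Thus $D_u(j)=D(p_i^u\|p_j^u)$. For $\alpha\in\Delta\U$ and $\beta\in\Delta\J$, put
\begin{gather*}
D_\alpha=\sum_u\alpha(u)D_u,\qquad \Sigma_\alpha=\sum_u\alpha(u)\Sigma_u,\\
D(\alpha,\beta)=\ip{\beta}{D_\alpha},\qquad V(\alpha,\beta)=\ip{\beta}{\Sigma_\alpha\beta}.
\end{gather*}
The entries of $\Sigma_\alpha$ are at most $B^2$ in absolute value. Chernoff's game has value $D^*=\max_\alpha\min_\beta D(\alpha,\beta)$. Its optimal strategies form the polytopes
\[
\A=\{\alpha\in\Delta\U:\min_jD(\alpha,j)\ge D^*\},\qquad
\B=\{\beta\in\Delta\J:\max_uD(u,\beta)\le D^*\}.
\]

\begin{definition}[Dispersions]
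The lower-tail and upper-tail dispersions of hypothesis $i$ are
\[
V^*=\max_{\beta\in\B}\min_{\alpha\in\A}V(\alpha,\beta),\qquad
V^\dagger=\min_{\beta\in\B}\max_{\alpha\in\A}V(\alpha,\beta).
\]
\end{definition}

Since $V$ is convex in $\beta$, the order of the operations in $V^*$ matters; see Section \ref{sec:examples}. Finally, write
\[
\lambda_n=\lambda(U_n,Y_n),\qquad Z_n=\sum_{k\le n}\lambda_k,\qquad \Zm_n=\min_{j\in\J}Z_n(j).
\]

\subsection{Main Results}

\subsubsection{Dispersion of the Optimal Misclassification Probability in Problem \eqref{P1}}
For $N\ge1$ and $L\ge\log2$, define the remainder
\[
R_V=R_V(N,L)=\begin{cases}\sqrt N+L,&V>0,\\ \sqrt N+L+N^{1/3}L^{2/3},&V=0.\end{cases}
\]

\begin{theorem}\label{thm:main}
There is a constant $C$ such that, for all $N\ge1$ and $L\ge\log2$,
\begin{align}
\Big|-\log\phi_N^*(i,e^{-L})-ND^*+\sqrt{2V^*NL}\Big|&\le CR_{V^*},\label{low}\\
\Big|-\log\phi_N^*(i,1-e^{-L})-ND^*-\sqrt{2V^\dagger NL}\Big|&\le CR_{V^\dagger}.\label{up}
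\end{align}
\end{theorem}

The proof occupies Sections \ref{sec:reduction}--\ref{sec:upper}. If $L\to\infty$ and $L=o(N)$, then $R_V=o(\sqrt{NL})$. Hence we obtain the following refinement of \eqref{first}, under exactly the same hypotheses.

\begin{corollary}
If $\epsilon_N\to0$ and $\log(1/\epsilon_N)=o(N)$, then
\[
\lim_{N\to\infty}\frac{ND^*+\log\phi_N^*(i,\epsilon_N)}{\sqrt{2N\log(1/\epsilon_N)}}=\sqrt{V^*}.
\]
\end{corollary}

\subsubsection{A Dispersion-Optimal Experiment Selection Strategy}
The strategy $g^*$ does the following at time $n$, breaking ties by a fixed rule.
\begin{enumerate}
\item Form $\beta_n\in\Delta\J$ with $\beta_n(j)\propto\exp(-Z_{n-1}(j)/\sqrt n)$.
\item Let $\alpha_n$ minimize $V(\cdot,\beta_n)$ over $\A$, and let $u_n$ maximize $D(\cdot,\beta_n)$ over $\U$. Set
\[
\delta_n=\tfrac12d(\beta_n,\B),\qquad \pi_n=(1-\delta_n)\alpha_n+\delta_ne_{u_n}.
\]
\item Put $x_n(u)=\big(D(u,\beta_n)-D(\pi_n,\beta_n),\,V(u,\beta_n)-V(\pi_n,\beta_n)\big)\in\R^2$. Perform an experiment $U_n$ that minimizes $\ip{x_n(u)}{\sum_{k<n}x_k(U_k)}$ over $u$.
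\end{enumerate}
Thus the agent keeps the variance low in the direction $\beta_n$, and seeks extra drift to the extent that $\beta_n$ is not optimal. The last step imitates the mixture $\pi_n$ deterministically.

\begin{theorem}\label{thm:strategy}
There is a constant $C$ with the following property. For $N\ge1$ and $L\ge\log2$, let $\theta=ND^*-\sqrt{2V^*NL}-CR_{V^*}$. Run $g^*$, declare $i$ if $\Zm_N\ge\theta$, and abstain otherwise. Then $\psi_N(i)\ge1-e^{-L}$ and $\phi_N(i)\le e^{-\theta}$.
\end{theorem}
\begin{IEEEproof}
The proof is in Section \ref{sec:ach}.
\end{IEEEproof}

\subsubsection{Second-Order Term at a Fixed Level in Problem \eqref{P1}}
Let $W^u$, $u\in\U$, be independent standard Brownian motions in $\R^\J$, with their usual joint filtration. A \emph{schedule} is a progressively measurable process $a_t\in[0,\infty)^\U$, $t\ge0$, such that $\tau^a=\int_0^\infty a_t\,dt$ lies in $\Delta\U$ almost surely. It is \emph{admissible} if $\tau^a\in\A$ almost surely. Only the total allocation is constrained; the instantaneous proportions may leave $\A$. Define
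\begin{gather*}
G^a=\sum_u\int_0^\infty\sqrt{a_t(u)}\,\Sigma_u^{1/2}\,dW_t^u,\qquad
\mu(w)=\min_{\beta\in\B}\ip{\beta}{w},\\
H(x)=\sup_{a\text{ admissible}}\Py[\mu(G^a)\ge x],\qquad
\kappa_i(\epsilon)=\sup\{x:H(x)\ge1-\epsilon\}.
\end{gather*}
The number $\kappa_i(\epsilon)$ is finite because $\E\|G^a\|_2^2\le C$ for all schedules.

\begin{theorem}\label{thm:fixed}
For every fixed $\epsilon\in(0,1)$,
\[
-\log\phi_N^*(i,\epsilon)=ND^*+\sqrt N\,\kappa_i(\epsilon)+O(N^{17/36}).
\]
\end{theorem}
\begin{IEEEproof}
The proof is in Section \ref{sec:fixed}.
\end{IEEEproof}

\begin{remark}
If $\A=\{\alpha^*\}$, the martingale defining $G^a$ has deterministic total covariation. Its complex exponential martingale is then bounded, which gives $G^a\sim\mathcal N(0,\Sigma_{\alpha^*})$ for every admissible $a$. So $\kappa_i(\epsilon)$ is the $\epsilon$-quantile of the minimum of $\ip{\beta}{G^a}$ over the vertices of $\B$. If $\B$ is also a singleton, then $\kappa_i(\epsilon)=\sqrt{V^*}\,\Phi^{-1}(\epsilon)$. In every model, Theorems \ref{thm:main} and \ref{thm:fixed} give $\kappa_i(e^{-L})=-\sqrt{2V^*L}+O(1)$ and $\kappa_i(1-e^{-L})=\sqrt{2V^\dagger L}+O(1)$.
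\end{remark}

\subsubsection{Second-Order Term in Problem \eqref{P2}}
Let $D_{\min}=\min_iD^*(i)$, let $\X^*$ be the set of minimizers, and let $\bar V=\max_{i\in\X^*}V^*(i)$.

\begin{theorem}\label{thm:sym}
Let Assumption \ref{as:ident} hold. If $\log2\le L_N=o(N)$, then
\[
-\log\gamma_N^*(e^{-L_N})=ND_{\min}-\sqrt{2\bar VNL_N}+O\big(R_{\bar V}(N,L_N)\big).
\]
For every fixed $\epsilon\in(0,1)$,
\[
-\log\gamma_N^*(\epsilon)=ND_{\min}+\sqrt N\min_{i\in\X^*}\kappa_i(\epsilon)+O(N^{17/36}).
\]
\end{theorem}
\begin{IEEEproof}
The proof is in Section \ref{sec:p2}.
\end{IEEEproof}

\section{Analysis of Problem \eqref{P1}}\label{sec:p1}
We first reduce \eqref{P1} to a control problem for $\Zm_N$ and collect three estimates. We then prove the converse and achievability parts of \eqref{low}, and afterwards treat the other two regimes.

\subsection{Reduction to the Smallest Log-likelihood Ratio}\label{sec:reduction}
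Write $E_N(\epsilon)=-\log\phi_N^*(i,\epsilon)$, which is nondecreasing in $\epsilon$. Let
\[
\Psi_N(\theta)=\max_g\Py_i^g[\Zm_N\ge\theta].
\]
By backward induction, a deterministic strategy attains this maximum, and private randomness with memory cannot increase it.

\begin{lemma}\label{lem:red}
(a) The test that declares $i$ exactly when $\Zm_N\ge\theta$ has $\phi_N(i)\le e^{-\theta}$. Hence $\Psi_N(\theta)\ge1-\epsilon$ implies $E_N(\epsilon)\ge\theta$.

(b) If $\Py_i^g[\Zm_N\ge\theta]\le1-\epsilon-\eta$ with $\eta>0$, then every $f$ with $\psi_N(i)\ge1-\epsilon$ has $-\log\phi_N(i)\le\theta+\log(1/\eta)+C$.
\end{lemma}
\begin{IEEEproof}
Let $\tilde\rho(j)=\rho_1(j)/(1-\rho_1(i))$. A change of measure gives
\[
\phi_N(i)=\E_i\Big[\mathbf 1\{\hat X_N=i\}\sum_{j\in\J}\tilde\rho(j)e^{-Z_N(j)}\Big].
\]
The sum lies between $\min_j\tilde\rho(j)\,e^{-\Zm_N}$ and $e^{-\Zm_N}$. This proves (a). For (b), note that $\Py_i[\hat X_N=i,\ \Zm_N<\theta]\ge\eta$.
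\end{IEEEproof}

Let $\hat\alpha_n=n^{-1}\sum_{k\le n}e_{U_k}$ and $S_n=\sum_{k\le n}(\lambda_k-D_{U_k})$, so that $Z_n=nD_{\hat\alpha_n}+S_n$. Under $\Py_i$, the process $S_n$ is a martingale with bounded increments, and $\E_i\|S_n\|_\infty^2\le Cn$.

Hoffman's bound \cite{hoffman} states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of the defining inequalities. Applied to $\A$ and $\B$, it gives a constant $c>0$, fixed from now on, such that
\begin{equation}\label{hoff}
\min_jD(\alpha,j)\le D^*-c\,d(\alpha,\A),\qquad
\max_uD(u,\beta)\ge D^*+c\,d(\beta,\B)
\end{equation}
for all $\alpha\in\Delta\U$ and $\beta\in\Delta\J$. Also, $\Zm_N\le\ip{\beta}{Z_N}$ and $D(\hat\alpha_N,\beta)\le D^*$ for $\beta\in\B$. Therefore, on every sample path,
\begin{equation}\label{path}
\Zm_N-ND^*\le\min\big\{\mu(S_N),\ \|S_N\|_\infty-cN\,d(\hat\alpha_N,\A)\big\}.
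\end{equation}

To \emph{perform $\alpha$ for $n$ steps} will mean to use a fixed sequence of $n$ experiments in which the count of each $u$ is within $1$ of $n\alpha(u)$. Performing some $\alpha\in\A$ for $N$ steps shows that $\Psi_N(ND^*-C\sqrt N)\ge1/2$. By \eqref{path}, $\Psi_N(ND^*+C\sqrt N)\le1/4$. Both claims use Chebyshev's inequality. Lemma \ref{lem:red} now gives
\begin{equation}\label{median}
|E_N(1/2)-ND^*|\le C\sqrt N.
\end{equation}

\subsection{Perturbation and Deviation Estimates}
The first lemma gives one response to $\beta$ that is good for all sizes of a perturbation of the game. This is why $g^*$ needs no tuning.

\begin{lemma}\label{lem:game}
Let $F(\alpha,\beta)$ be linear in $\alpha$, with $|F|\le B^2$ and $|F(\alpha,\beta)-F(\alpha,\beta')|\le B^2\|\beta-\beta'\|_1$ on $\Delta\U\times\Delta\J$. Put $F^*=\min_{\beta\in\B}\max_{\alpha\in\A}F(\alpha,\beta)$. Given $\beta\in\Delta\J$, let $\alpha$ maximize $F(\cdot,\beta)$ over $\A$, let $u$ maximize $D(\cdot,\beta)$ over $\U$, and set $\delta=d(\beta,\B)/2$ and $\pi=(1-\delta)\alpha+\delta e_u$. Then for all $s\ge0$,
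\[
D(\pi,\beta)+sF(\pi,\beta)\ge D^*+sF^*-2B^4s^2/c.
\]
\end{lemma}
\begin{IEEEproof}
We have $0\le\delta\le1$ and $D(\alpha,\beta)\ge D^*$, so \eqref{hoff} gives $D(\pi,\beta)\ge D^*+2c\delta^2$. Comparison with a nearest point of $\B$ gives $F(\alpha,\beta)\ge F^*-2B^2\delta$. Hence $F(\pi,\beta)\ge F^*-4B^2\delta$. Finally, $2c\delta^2-4B^2s\delta\ge-2B^4s^2/c$.
\end{IEEEproof}

The next two lemmas bound deviation probabilities from above and from below. They are proved in Appendix \ref{app:dev}.

\begin{lemma}\label{lem:conc}
Fix $V\ge0$. For all $N\ge1$ and $L\ge\log2$ there is an $s\in(0,1]$ with $Ns^2\le CR_V$ such that the following holds. For every strategy, every sequence $\beta_n\in\Delta\J$ with $\beta_n$ determined by $I_n$, and either choice of sign, with $\Py_i$-probability at least $1-e^{-L}/4$,
\[
\pm\sum_{n\le N}\ip{\beta_n}{\lambda_n-D_{U_n}}
\le\frac s2\sum_{n\le N}\big(V(U_n,\beta_n)-V\big)+\sqrt{2VNL}+CR_V.
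\]
\end{lemma}

\begin{lemma}\label{lem:tilt}
Fix $V\ge0$ and $C_0\ge0$, and write $R=\sqrt N+L$. For all $N\ge1$ and $L\ge\log2$, either $\sqrt{2VNL}\le CR$, or there is an $s\in(0,1]$ with the following two properties.

(a) $NsV\ge\sqrt{2VNL}-CR$ and $Ns^2\le CR$.

(b) Take any strategy, any $\beta\in\Delta\J$, any $\sigma\in\{-s,s\}$, and any stopping time $T\le N$ such that $\sum_{n\le T}V(U_n,\beta)\le NV+C_0(Ns+1)$ almost surely. Then with $\Py_i$-probability at least $2e^{-L}$,
\[
\Big\|S_N-\sigma\sum_{n\le T}\Sigma_{U_n}\beta\Big\|_\infty\le CR.
\]
\end{lemma}

\subsection{Strategy-Independent Lower Bound}\label{sec:conv}
We prove that
\begin{equation}\label{convlow}
E_N(e^{-L})\le ND^*-\sqrt{2V^*NL}+CR,\qquad R=\sqrt N+L.
\end{equation}
Apply Lemma \ref{lem:tilt} with $V=V^*$ and $C_0=B^2$. In its first case, \eqref{convlow} follows from \eqref{median} and monotonicity. In the second case, take any strategy and let $\beta_0\in\B$ attain the maximum defining $V^*$. Let $T$ be the first $n\le N$ with $\sum_{k\le n}V(U_k,\beta_0)\ge NV^*$, and let $T=N$ if there is none. Taking $\sigma=-s$, we find that with probability at least $2e^{-L}$,
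\[
\|S_N\|_\infty\le B^2Ns+CR,\qquad
\ip{\beta_0}{S_N}\le-s\sum_{n\le T}V(U_n,\beta_0)+CR.
\]
Consider a path on which both inequalities hold.

If $d(\hat\alpha_N,\A)\ge2B^2s/c$, the second bound in \eqref{path} gives
\[
\Zm_N-ND^*\le-B^2Ns+CR\le-NsV^*+CR.
\]
Otherwise $V(\hat\alpha_N,\beta_0)\ge V^*-Cs$, because $V(\cdot,\beta_0)\ge V^*$ on $\A$. Then
\[
\sum_{n\le T}V(U_n,\beta_0)\ge N\min\{V^*,V(\hat\alpha_N,\beta_0)\}\ge NV^*-CNs,
\]
and the first bound in \eqref{path} gives $\Zm_N-ND^*\le-NsV^*+CNs^2+CR$.

By property (a), in both cases $\Zm_N<\theta$, where $\theta=ND^*-\sqrt{2V^*NL}+CR$. Thus $\Psi_N(\theta)\le1-2e^{-L}$. Lemma \ref{lem:red}(b) with $\eta=e^{-L}$ proves \eqref{convlow}.

\subsection{Achievability of the Dispersion $V^*$}\label{sec:ach}
\begin{lemma}\label{lem:regret}
Under $g^*$, for every $N$ and on every sample path,
\[
\Zm_N\ge\sum_{n\le N}\ip{\beta_n}{\lambda_n}-C\sqrt N,\qquad
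\Big\|\sum_{n\le N}x_n(U_n)\Big\|_2\le C\sqrt N.
\]
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix \ref{app:regret}.
\end{IEEEproof}

Take $s$ from Lemma \ref{lem:conc} with $V=V^*$. By that lemma and Lemma \ref{lem:regret}, with probability at least $1-e^{-L}$,
\begin{align*}
\Zm_N&\ge\sum_{n\le N}\Big[D(U_n,\beta_n)-\frac s2\big(V(U_n,\beta_n)-V^*\big)\Big]-\sqrt{2V^*NL}-CR_{V^*}\\
&\ge\sum_{n\le N}\Big[D(\pi_n,\beta_n)-\frac s2\big(V(\pi_n,\beta_n)-V^*\big)\Big]-\sqrt{2V^*NL}-CR_{V^*}.
\end{align*}
The mixture $\pi_n$ is the one in Lemma \ref{lem:game} for $F=-V/2$, and here $F^*=-V^*/2$. So each bracket in the last line is at least $D^*-Cs^2$. Since $Ns^2\le CR_{V^*}$, Lemma \ref{lem:red}(a) proves Theorem \ref{thm:strategy}. Together with \eqref{convlow}, this proves \eqref{low}.

\subsection{The Upper-Tail Dispersion $V^\dagger$}\label{sec:upper}
The function $V$ is linear in $\alpha$ and convex in $\beta$. By the minimax theorem, there is $(\alpha_0,\beta_0)\in\A\times\B$ with $V(\alpha,\beta_0)\le V^\dagger\le V(\alpha_0,\beta)$ on $\A\times\B$. The first-order condition for the minimum at $\beta_0$ gives
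\begin{equation}\label{foc}
\ip{\beta}{\Sigma_{\alpha_0}\beta_0}\ge V^\dagger\quad\text{for all }\beta\in\B.
\end{equation}

\subsubsection{Converse}
Take any strategy. Apply Lemma \ref{lem:conc} with $V=V^\dagger$ and $\beta_n\equiv\beta_0$, together with Azuma's inequality. Outside an event of probability at most $e^{-L}/2$, we have $\|S_N\|_\infty\le C\sqrt{NL}$ and
\[
\ip{\beta_0}{S_N}\le\frac{Ns}2\big(V(\hat\alpha_N,\beta_0)-V^\dagger\big)+\sqrt{2V^\dagger NL}+CR_{V^\dagger}.
\]
If also $\Zm_N\ge ND^*$, then \eqref{path} forces $d(\hat\alpha_N,\A)\le C\sqrt{L/N}$. The first term on the right is then at most $Cs\sqrt{NL}\le C(Ns^2+L)\le CR_{V^\dagger}$. Using \eqref{path} again, we obtain
\[
\Psi_N\big(ND^*+\sqrt{2V^\dagger NL}+CR_{V^\dagger}\big)\le e^{-L}/2.
\]
Lemma \ref{lem:red}(b) with $\eta=e^{-L}/2$ gives the required upper bound on $E_N(1-e^{-L})$.

\subsubsection{Achievability}
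Apply Lemma \ref{lem:game} to the bilinear function $F(\alpha,\beta)=\ip{\beta}{\Sigma_\alpha\beta_0}$. By \eqref{foc}, $F^*\ge V^\dagger$. For each $s\in(0,1]$, the minimax theorem then gives $\alpha^s\in\Delta\U$ with
\begin{equation}\label{pert}
\min_j\big(D_{\alpha^s}+s\Sigma_{\alpha^s}\beta_0\big)(j)\ge D^*+sV^\dagger-Cs^2.
\end{equation}
By \eqref{hoff}, $d(\alpha^s,\A)\le Cs$. Hence, when $\alpha^s$ is performed for $N$ steps,
\[
\sum_{n\le N}V(U_n,\beta_0)\le NV^\dagger+C_0(Ns+1),
\]
with $C_0$ independent of $s$ and $N$. Apply Lemma \ref{lem:tilt} with this $C_0$ and $V=V^\dagger$. In its first case, the required lower bound follows from \eqref{median} and monotonicity. In the second case, perform $\alpha^s$ and take $\beta=\beta_0$, $\sigma=s$ and $T=N$. By \eqref{pert} and property (a), with probability at least $2e^{-L}$,
\[
\Zm_N\ge ND^*+NsV^\dagger-CR\ge ND^*+\sqrt{2V^\dagger NL}-CR.
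\]
Lemma \ref{lem:red}(a) completes the proof of \eqref{up}, and of Theorem \ref{thm:main}.

\subsection{The Brownian Limit at a Fixed Level}\label{sec:fixed}
Put $H_N(x)=\Psi_N(ND^*+x\sqrt N)$ and $b=N^{-1/36}$. The first lemma below compares $H_N$ with $H$. The second shows that $H_N$ has no long flat pieces, so that its quantiles are stable. They are proved in Appendices \ref{app:compare} and \ref{app:boost}.

\begin{lemma}\label{lem:compare}
Fix $x_0>0$. For all large $N$ and all $|x|\le x_0$,
\[
H_N(x)\le H(x-3b)+Cb^2,\qquad H(x)\le H_N(x-3b)+Cb^2.
\]
\end{lemma}

\begin{lemma}\label{lem:boost}
Fix $p_0\in(0,1/2)$. Let $p\in[p_0,1-p_0]$ and $N^{-1/2}\le\eta\le p_0/4$. If $H_N(x)\ge p$, then $H_N(x-C\sqrt\eta)\ge p+\eta$.
\end{lemma}

Fix $\epsilon$ and write $\kappa=\kappa_i(\epsilon)$. Since $H$ is nonincreasing, $H(\kappa-b)\ge1-\epsilon>H(\kappa+b)$. By Lemma \ref{lem:compare}, there is a constant $C_2$ such that, for large $N$,
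\[
H_N(\kappa-4b)\ge1-\epsilon-C_2b^2,\qquad H_N(\kappa+4b)\le1-\epsilon+C_2b^2.
\]
Lemma \ref{lem:boost} with $\eta=(C_2+2)b^2$ turns these bounds into
\[
H_N(\kappa-Cb)\ge1-\epsilon+b^2,\qquad H_N(\kappa+Cb)<1-\epsilon-b^2.
\]
The first is a direct application. If the second failed, the lemma would give $H_N(\kappa+4b)\ge1-\epsilon+(C_2+1)b^2$, a contradiction. Lemma \ref{lem:red} now yields
\begin{equation}\label{robust}
E_N(\epsilon')=ND^*+\sqrt N\kappa+O(b\sqrt N)
\quad\text{uniformly for }|\epsilon'-\epsilon|\le b^2/2.
\end{equation}
This proves Theorem \ref{thm:fixed}.

\section{Analysis of Problem \eqref{P2}}\label{sec:p2}
A pair that is feasible for \eqref{P2} is feasible for \eqref{P1} for every $i$, which gives a lower bound on $\gamma_N^*$.

For an upper bound, let $0<\eta<\min\{\epsilon,1/2\}$. Cycle through $\U$ for $n_0$ steps and let $\hat\imath$ be a maximum likelihood estimate. By Assumption \ref{as:ident} and the Bhattacharyya bound, $\Py_i[\hat\imath\ne i]\le Ce^{-n_0/C}$ for all $i$. This is at most $\eta$ for $n_0=\lceil C\log(1/\eta)\rceil$. Suppose that $n_0<N$. On the remaining steps, ignoring the earlier data, run an optimal pair for \eqref{P1} with hypothesis $\hat\imath$ and level $\epsilon-\eta$. Such a pair exists by compactness. Declare $\hat\imath$ if that pair does, and abstain otherwise.

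This gives $\psi_N(i)\ge(1-\eta)(1-\epsilon+\eta)\ge1-\epsilon$. A declaration of $i$ requires the second-stage test for $i$ to accept on fresh data, so $\phi_N(i)\le\phi^*_{N-n_0}(i,\epsilon-\eta)$. Therefore
\[
\sum_i(1-\rho_1(i))\,\phi_N^*(i,\epsilon)\le\gamma_N^*(\epsilon)\le\sum_i\phi^*_{N-n_0}(i,\epsilon-\eta).
\]
Each sum is within a constant factor of its largest term.

For $\epsilon=e^{-L_N}$, take $\eta=\epsilon/2$ and apply \eqref{low}. We have $n_0=O(L_N)=o(N)$. Replacing $(N,L_N)$ by $(N-n_0,L_N+\log2)$ changes the two leading terms by $O(\sqrt N+L_N)$. Hypotheses outside $\X^*$ contribute exponentially smaller terms. If $\bar V>0$, the extra remainder for a hypothesis with $V^*(i)=0$ is harmless, since $N^{1/3}L_N^{2/3}=o(\sqrt{NL_N})$. This proves the first claim of Theorem \ref{thm:sym}.

For fixed $\epsilon$, take $\eta=1/N$, so that $n_0=O(\log N)$. The second claim then follows from \eqref{robust}.

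\section{Two Examples: Testing with Coins}\label{sec:examples}
Let $\X=\{0,1,2\}$ and $i=0$. An observation is a vector $y$ of signs. Let $p_0^u$ be uniform, and let $p_j^u(y)\propto\exp\ip{\vartheta_j^u}{y}$ for $j=1,2$. Then
\[
D(u,j)=\sum_l\log\cosh\vartheta_j^u(l),\qquad
V(u,\beta)=\|\beta(1)\vartheta_1^u+\beta(2)\vartheta_2^u\|_2^2.
\]

\subsubsection{The Order of Maximum and Minimum}
There are two experiments. The first has $\vartheta_1=(x,0,0,0,0)$ and $\vartheta_2=(0,z,z,z,z)$, where $x,z>0$ and $\cosh x=\cosh^4z$. The second exchanges the two vectors. All four divergences $D(u,j)$ are equal, so $\A$ and $\B$ are full simplices. Put $v_1=x^2$ and $v_2=4z^2$. Since $v_1/v_2\to4$ as $z\to\infty$, we may take $v_1>3v_2$.

For $\beta=(t,1-t)$ with $t\le1/2$, we have $\min_\alpha V(\alpha,\beta)=v_1t^2+v_2(1-t)^2$, which is convex in $t$. By symmetry,
\[
V^*=\max\Big\{v_2,\frac{v_1+v_2}4\Big\}=\frac{v_1+v_2}4,\qquad
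\min_\alpha\max_\beta V(\alpha,\beta)=\frac{v_1+v_2}2=2V^*.
\]
In particular, $V^*$ exceeds the dispersion $v_2$ of the test against either alternative alone.

For every fixed sequence of experiments, some $j$ has $V(\hat\alpha_N,j)\ge2V^*$. Apply Lemma \ref{lem:tilt} with $V=2V^*$ and $\beta=e_j$, stopping when the accumulated variance reaches $2NV^*$. Averaging over sequences and using Lemma \ref{lem:red}(b), we find that every open-loop strategy, randomized or not, has
\[
-\log\phi_N(0)\le ND^*-\sqrt{4V^*NL}+C(\sqrt N+L)
\]
at level $e^{-L}$. Adaptivity therefore reduces the dispersion by a factor of at least two.

\subsubsection{The Strategies of \cite{knm}}
Let $\mathbf 1$ be the all-ones vector in $\R^k$. Experiments $u_1^\pm$ have $\vartheta_1=(\mathbf 1,1)$ and $\vartheta_2=(\pm\mathbf 1,0)$. Experiments $u_2^\pm$ exchange the two vectors. Here $\B=\{(1/2,1/2)\}$, and $\A$ consists of the mixtures that give total mass $1/2$ to $u_1^\pm$. The variance at the optimal $\beta$ is $k+1/4$ for the plus experiments and $1/4$ for the minus experiments. Thus $V^*=1/4$.

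The selection criterion of \cite[Criterion 1]{knm} sees an experiment only through the marginal laws of the entries of $\lambda(u,Y)$ under hypothesis $0$. These laws are the same for $u_l^+$ and $u_l^-$. So the strategies ORS, DAS and DAS-RS of \cite{knm}, with ties resolved in favor of the plus experiments, never use the others. Theorem \ref{thm:main}, applied to the model with only the plus experiments, shows that their second-order loss in the regime \eqref{first} is at least $\sqrt{4k+1}$ times the optimum.

\section{Conclusion}\label{sec:conc}
We determined the second-order term of the optimal misclassification probability in \eqref{P1} when the level is fixed or tends subexponentially to $0$ or $1$. The two tail regimes have single-letter answers, and the lower-tail dispersion is attained by a deterministic strategy that needs no tuning. The results for fixed and vanishing levels carry over to \eqref{P2}. At a fixed level, we do not have a closed form for the Brownian control problem when the optimal allocation is not unique, and we do not claim that the exponent $17/36$ is sharp.

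\appendices

\section{Proofs of Lemmas \ref{lem:conc} and \ref{lem:tilt}}\label{app:dev}
For $\beta\in\Delta\J$ and $|\sigma|\le1$, define
\begin{gather*}
K_u(\sigma,\beta)=\log\E_i\exp\big(\sigma\ip{\beta}{\lambda(u,Y)-D_u}\big),\\
q^u(y)=p_i^u(y)\exp\big(\sigma\ip{\beta}{\lambda(u,y)-D_u}-K_u(\sigma,\beta)\big).
\end{gather*}
Since $\lambda$ is bounded, Taylor's theorem gives, uniformly in $u$ and $\beta$,
\begin{equation}\label{taylor}
\Big|K_u(\sigma,\beta)-\frac{\sigma^2}2V(u,\beta)\Big|\le C|\sigma|^3,\qquad
\big\|\E_{q^u}\lambda(u,Y)-D_u-\sigma\Sigma_u\beta\big\|_\infty\le C\sigma^2.
\end{equation}

\subsubsection{Proof of Lemma \ref{lem:conc}}
The variable $\exp\sum_{n\le N}[\pm s\ip{\beta_n}{\lambda_n-D_{U_n}}-K_{U_n}(\pm s,\beta_n)]$ has mean one. By Markov's inequality and \eqref{taylor}, with probability at least $1-e^{-L}/4$,
\[
\pm\sum_{n\le N}\ip{\beta_n}{\lambda_n-D_{U_n}}
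\le\frac s2\sum_{n\le N}V(U_n,\beta_n)+CNs^2+\frac{L+\log4}s.
\]
Take $s=\min\{1,\sqrt{2L/(NV)}\}$ if $V>0$, and $s=\min\{1,(L/N)^{1/3}\}$ if $V=0$. Note that $s=1$ implies $N\le CL$. In every case, substitution gives
\[
\frac{NsV}2+\frac Ls\le\sqrt{2VNL}+CR_V,\qquad Ns^2+\frac1s\le CR_V.
\]
The lemma follows.

\subsubsection{Proof of Lemma \ref{lem:tilt}}
If $V=0$, the first case holds. Otherwise put
\[
s_0=\sqrt{2L/(NV)},\qquad s=s_0-C_1R/N,
\]
where $C_1$ is chosen below. We have $\sqrt{2VNL}=2L/s_0=NVs_0$. So the first case holds if $s_0>1$ or $s\le0$. Assume that $0<s<s_0\le1$. Then $NsV=\sqrt{2VNL}-C_1VR$ and $Ns^2\le2L/V$, which gives (a).

For (b), let $Q$ be the law under which the strategy is unchanged, $Y_n\sim q^{U_n}$ for $n\le T$, and $Y_n\sim p_i^{U_n}$ afterwards. From here on, the constants do not depend on $C_1$. By \eqref{taylor}, the process
\[
S_n-\sigma\sum_{k\le\min\{n,T\}}\Sigma_{U_k}\beta
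\]
is within $CNs^2\le CL$ of a $Q$-martingale with bounded increments. By Doob's maximal inequality, there is an event $\Ev$ with $Q(\Ev)\ge1/2$ on which this process has norm at most $CR$ for all $n\le N$. On $\Ev$,
\begin{align*}
\log\frac{dQ}{d\Py_i}
&=\sigma\ip{\beta}{S_T}-\sum_{n\le T}K_{U_n}(\sigma,\beta)
\le\frac{s^2}2\sum_{n\le T}V(U_n,\beta)+CsR\\
&\le\frac{NVs_0s}2+Cs_0R
=L-\Big(\frac{C_1V}2-C\Big)s_0R.
\end{align*}
Since $s_0R\ge\sqrt{2\log2/V}$, we can choose $C_1$ so that the last expression is at most $L-\log4$. Then $\Py_i(\Ev)\ge4e^{-L}Q(\Ev)\ge2e^{-L}$.

\section{Proof of Lemma \ref{lem:regret}}\label{app:regret}
The first bound is the usual regret bound for exponential weights \cite{cbl}. Put $\eta_n=n^{-1/2}$ and
\[
\Lambda_\eta(z)=-\frac1\eta\log\Big(\frac1{|\J|}\sum_je^{-\eta z(j)}\Big).
\]
Hoeffding's lemma gives $\Lambda_{\eta_n}(Z_n)-\Lambda_{\eta_n}(Z_{n-1})\ge\ip{\beta_n}{\lambda_n}-\eta_nB^2/2$. By the power mean inequality, $\Lambda_\eta$ is nonincreasing in $\eta$. Hence $\Lambda_{\eta_n}(Z_{n-1})\ge\Lambda_{\eta_{n-1}}(Z_{n-1})$ for $n\ge2$. Summing over $n$,
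\[
\sum_{n\le N}\ip{\beta_n}{\lambda_n}-B^2\sqrt N\le\Lambda_{\eta_N}(Z_N)\le\Zm_N+\sqrt N\log|\J|.
\]

For the second bound, note that $\sum_u\pi_n(u)x_n(u)=0$. The inner product minimized in step 3 is therefore nonpositive at $U_n$. So the squared norm of $\sum_{k\le n}x_k(U_k)$ grows by at most $\|x_n(U_n)\|_2^2\le C$ at each step.

\section{An Auxiliary Limit Theorem}\label{app:clt}
Call a schedule \emph{unit-speed} if $a_t\in\Delta\U$ for $t\le1$ and $a_t=0$ afterwards.

\begin{lemma}\label{lem:clt}
Let $\emptyset\ne\mathcal V\subseteq\U$, and let $h:\R^\U\times\R^\J\to\R$ be bounded and $\ell$-Lipschitz. Let $h_N$ be the maximum of $\E_ih(\hat\alpha_N,S_N/\sqrt N)$ over strategies that use only $\mathcal V$.

(a) Every schedule that uses only $\mathcal V$ has $\E h(\tau^a,G^a)\le h_N+C\ell N^{-1/6}$.

(b) Some unit-speed schedule has $\E h(\tau^a,G^a)\ge h_N-C\ell N^{-1/6}$.
\end{lemma}
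\begin{IEEEproof}
We may take $\ell=1$. For $-2\le t\le1$ and $z=(\tau,w)$, define two value functions with terminal payoff $h$ and initial state $z$. For $v_1(t,z)$, the agent makes $\lfloor N(1-t)\rfloor$ steps with experiments in $\mathcal V$, and step $n$ adds $(e_{U_n}/N,(\lambda_n-D_{U_n})/\sqrt N)$ to the state. For $v_2(t,z)$, it runs a $\Delta\mathcal V$-valued progressively measurable control for a duration $1-t$, and adds the corresponding integrals $(\tau^a,G^a)$. Thus $v_1(0,0)=h_N$.

Let $v$ be either function. Then $v(1,\cdot)=h$, and $v$ is $1$-Lipschitz in $z$. Truncating or extending a control shows that
\[
|v(t,z)-v(t',z)|\le C\sqrt{|t-t'|+1/N}.
\]
Using $u\in\mathcal V$ first and continuing almost optimally gives, for $t\le1-1/N$,
\begin{equation}\label{dpp}
v(t,z)\ge\E\,v\big(t+1/N,\ z+(e_u/N,\xi_u/\sqrt N)\big).
\end{equation}
Here $\xi_u=\lambda(u,Y)-D_u$ for $v_1$, and $\xi_u\sim\mathcal N(0,\Sigma_u)$ for $v_2$. For $v_2$, the continuation can be chosen constant on the cells of a fine countable partition of the state space, because the payoff of each control is $1$-Lipschitz in $z$.

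Put $r=N^{-1/6}$. Let $\zeta$ be a smooth probability density supported in $(1,2)\times\{\|z\|_2<1\}$. For $0\le t\le1+r^2$, set
\[
\tilde v(t,z)=\int v(t-r^2t',z-rz')\,\zeta(t',z')\,dt'\,dz'.
\]
The oscillation of $v$ over the region of integration is $O(r)$. Hence $|\tilde v-v|\le Cr$ for $t\le1$, and $|\partial_t^k\nabla_z^l\tilde v|\le Cr^{1-2k-l}$ for $1\le k+l\le3$. Since $r^2\ge1/N$, the function $\tilde v$ inherits \eqref{dpp} for all $t\in[0,1]$.

Let $\mathcal L_u=\partial_t+\partial_{\tau(u)}+\frac12\operatorname{tr}(\Sigma_u\nabla_w^2)$. For either law of $\xi_u$, Taylor's theorem gives
\begin{equation}\label{consistent}
\E\,\tilde v\big(t+1/N,z+(e_u/N,\xi_u/\sqrt N)\big)-\tilde v(t,z)
=\frac{\mathcal L_u\tilde v(t,z)}N+O\Big(\frac rN\Big),
\end{equation}
because the error is $O(N^{-3/2}r^{-2}+N^{-2}r^{-3})$. With \eqref{dpp}, this shows that $\mathcal L_u\tilde v\le Cr$ for $t\in[0,1]$ and $u\in\mathcal V$.

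For (a), let $(\tau_t,G_t)$ be the integrals of the schedule up to time $t$. By It\^o's formula, $\tilde v_1(\|\tau_t\|_1,\tau_t,G_t)$ is an $L^2$-bounded martingale plus $\int_0^t\sum_ua_{t'}(u)\mathcal L_u\tilde v_1\,dt'$. The integral is at most $Cr$. Letting $t\to\infty$ gives $\E h(\tau^a,G^a)\le v_1(0,0)+Cr$.

For (b), sum \eqref{consistent} for $\tilde v_2$ along an optimal discrete strategy. This gives $h_N\le v_2(0,0)+Cr$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:compare}}\label{app:compare}
Let $\U^*$ be the union of the supports of the elements of $\A$. By convexity, some $\alpha^\circ\in\A$ has support $\U^*$. For $\beta\in\B$ we have $D(\alpha^\circ,\beta)=D^*\ge\max_uD(u,\beta)$, so
\begin{equation}\label{slack}
D(u,\beta)=D^*\quad\text{for all }u\in\U^*,\ \beta\in\B.
\end{equation}
Put $\delta=b^4=N^{-1/9}$. Let $\chi$ equal $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and be linear in between. Define
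\[
h(\tau,w)=\chi\Big(\frac{d(\tau,\A)+(x-\mu(w))^+}\delta\Big).
\]
The function $\mu$ is $1$-Lipschitz for $\|\cdot\|_\infty$. So $h$ is $(C/\delta)$-Lipschitz, and the error in Lemma \ref{lem:clt} is $CN^{-1/18}=Cb^2$.

\subsubsection{From Strategies to Schedules}
Under any strategy, $\|S_N\|_\infty\le\sqrt N/b$ except with probability $Cb^2$. If this bound holds and $\Zm_N\ge ND^*+x\sqrt N$, then \eqref{path} gives $\mu(S_N/\sqrt N)\ge x$ and, for large $N$, $d(\hat\alpha_N,\A)\le\delta$. In that case $h=1$. By Lemma \ref{lem:clt}(b) with $\mathcal V=\U$, there is a unit-speed schedule $a$ such that
\[
H_N(x)\le\Py(\Ev)+Cb^2,\qquad
\Ev=\{d(\tau^a,\A)\le2\delta,\ \mu(G^a)\ge x-2\delta\}.
\]

We now make $a$ admissible. Put $\omega=2\delta/\min_{u\in\U^*}\alpha^\circ(u)$, which is below $1$ for large $N$. Let
\[
\bar a_t(u)=(1-\omega)\,a_t(u)\,\mathbf 1\{u\in\U^*\}.
\]
On $[0,1]$, let $a'$ follow $\bar a$ until the exit time of $\int_0^t\bar a$ from the closed set $\A-[0,\infty)^\U$, and let it vanish afterwards. Then $\tau'=\int_0^1a'$ is dominated by an element of $\A$. Let $\alpha'$ be the dominating element of least Euclidean norm. Set $a'_t=\alpha'-\tau'$ on $(1,2]$ and $a'_t=0$ later. The schedule $a'$ is admissible.

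On $\Ev$, if $\alpha\in\A$ is nearest to $\tau^a$, then
\[
\int_0^1\bar a_t\,dt\le(1-\omega)\alpha+\omega\alpha^\circ\in\A.
\]
So no exit occurs on $\Ev$, and there
\[
\int_0^\infty\|a'_t-a_t\|_1\,dt=2(1-\|\tau'\|_1)\le2(\omega+2\delta).
\]
Since $(\sqrt y-\sqrt{y'})^2\le|y-y'|$, the continuous martingale with terminal value $G^{a'}-G^a$ has total quadratic variation at most $C\delta$ on $\Ev$. Stop it when its quadratic variation exceeds this level, and apply Chebyshev's inequality. This gives
\[
\Py\big[\Ev,\ \|G^{a'}-G^a\|_\infty>b\big]\le C\delta/b^2=Cb^2.
\]
Thus $\Py(\Ev)\le H(x-2\delta-b)+Cb^2$, which proves the first inequality.

\subsubsection{From Schedules to Strategies}
Put $n_2=\lceil(1+2B)\delta N/c\rceil$ and $n_1=N-n_2$. Admissible schedules use only $\U^*$. Apply Lemma \ref{lem:clt}(a) with $\mathcal V=\U^*$ and horizon $n_1$, and then Chebyshev's inequality. We obtain a strategy that uses only $\U^*$ and for which, with probability at least $H(x)-Cb^2$,
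\[
d(\hat\alpha_{n_1},\A)\le2\delta,\qquad
\mu(S_{n_1})\ge\sqrt{n_1}(x-2\delta),\qquad
\|S_{n_1}\|_\infty\le\delta N.
\]
We describe how to continue on this event; elsewhere the continuation is arbitrary.

Let $\alpha\in\A$ be nearest to $\hat\alpha_{n_1}$, and put $z=S_{n_1}+n_1(D_{\hat\alpha_{n_1}}-D_\alpha)$. Then $Z_{n_1}(j)\ge n_1D^*+z(j)$ for all $j$, and $\|z\|_\infty\le cn_2$. By \eqref{slack}, $\mu(z)=\mu(S_{n_1})$. For every $\beta\in\Delta\J$, \eqref{hoff} gives
\begin{align*}
\ip{\beta}{z}+n_2\max_uD(u,\beta)
&\ge\mu(z)+n_2D^*+(cn_2-\|z\|_\infty)\,d(\beta,\B)\\
&\ge\mu(z)+n_2D^*.
\end{align*}
By the minimax theorem, some $\alpha'\in\Delta\U$ satisfies $z(j)+n_2D(\alpha',j)\ge\mu(z)+n_2D^*$ for all $j$.

Perform $\alpha'$ for the last $n_2$ steps. Rounding costs at most $C$. The conditional probability that $\|S_N-S_{n_1}\|_\infty>b\sqrt N$ is at most $Cn_2/(b^2N)\le Cb^2$. So with probability at least $H(x)-Cb^2$, for large $N$,
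\[
\Zm_N\ge ND^*+\sqrt{n_1}(x-2\delta)-b\sqrt N-C\ge ND^*+(x-3b)\sqrt N.
\]
This proves the second inequality.

\section{Proof of Lemma \ref{lem:boost}}\label{app:boost}
We may assume that $p'=H_N(x)<p+\eta$. Let $g$ be a deterministic strategy attaining $p'$, and let $P$ be the law of $Y_{1:N}$ under $g$ and hypothesis $i$. Put $\Ev=\{\Zm_N\ge ND^*+x\sqrt N\}$ and
\[
Q=(p'+2\eta)\,P(\cdot\mid\Ev)+(1-p'-2\eta)\,P(\cdot\mid\Ev^c).
\]
Bounding relative entropy by the $\chi^2$ divergence gives
\[
D(Q\|P)\le\frac{4\eta^2}{p'(1-p')}\le C\eta^2.
\]

The new strategy keeps a fictitious record $\tilde Y_{1:n}$. At time $n$, it performs the experiment $U_n$ that $g$ prescribes for $\tilde Y_{1:n-1}$. The real observation $Y_n$ has conditional law $p_i^{U_n}=P(\cdot\mid\tilde Y_{1:n-1})$. After seeing it, the agent draws $\tilde Y_n$ from a maximal coupling of this law with $Q(\cdot\mid\tilde Y_{1:n-1})$. Then $\tilde Y_{1:N}\sim Q$. The conditional probability $t_n$ that $\tilde Y_n\ne Y_n$ is the total variation distance between the two conditional laws.

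Let $\nu$ be the number of mismatches and let $\bar\nu=\sum_nt_n$. By the Cauchy-Schwarz inequality, Pinsker's inequality and the chain rule,
\[
\E\bar\nu^2\le N\,\E\sum_nt_n^2\le\frac N2D(Q\|P)\le CN\eta^2.
\]
Since $\nu-\bar\nu$ is a sum of martingale differences, $\E(\nu-\bar\nu)^2\le\E\bar\nu\le C\sqrt N\eta$. As $\sqrt N\eta\ge1$, we get $\E\nu^2\le CN\eta^2$. Hence $\nu\le C\sqrt{N\eta}$ except with probability at most $\eta$.

The two records have the same experiments, so their log-likelihood vectors differ by at most $2B\nu$ in each coordinate. The fictitious record lies in $\Ev$ with probability $p'+2\eta$. Therefore the real record satisfies
\[
\Zm_N\ge ND^*+(x-C\sqrt\eta)\sqrt N
\]
with probability at least $p'+\eta\ge p+\eta$.

\end{document}
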